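\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\bT}{\mathbf{T}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Probabilistic cellular automata with singular local transition matrices: non-identifiability and a sharp rank threshold}
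\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what the invariant measure of a probabilistic cellular automaton reveals about its $K\times K$ local transition matrix $\bT$. Each site of a cycle copies a random site within distance $n_v$ and then jumps according to $\bT$. We consider irreducible aperiodic matrices and assume that $\rank\bT^2=\rank\bT$. On sufficiently long cycles, we characterize the matrices that share the invariant measure of $\bT$. If $\bT$ has Kruskal rank $\kappa\ge2$ and $K\le(n_v+1)(\kappa-1)$, they are all row permutations of $\bT$. This threshold is sharp: for every larger $K$ we construct two positive reversible matrices of Kruskal rank $\kappa$, not related by a row permutation, that have the same invariant measure on every cycle. For almost every positive matrix of a given rank, the ambiguity changes from a continuum to a finite set at a rank of order $K^{1/(2n_v+1)}$, which we locate up to one undecided value.
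\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A probabilistic cellular automaton (PCA) updates all sites of a graph at once by independent local random rules. If it is observed only through independent snapshots in equilibrium, then all that can be learned about the rule is contained in the invariant measure. Bayraktar, Lu, Maggioni, Wu and Yang \cite{BLMWY} introduced a class of PCA whose rule is a single stochastic matrix, and estimated this matrix from trajectories. For equilibrium data their results are negative. The loss function built from the one-site marginal has multiple minimizers \cite[Theorem 4.11]{BLMWY}, and with two sites and two states, two matrices can have the same invariant measure \cite[Example 3.4]{BLMWY}.

In this work, we ask how far this non-identifiability extends when the joint law of many sites is available. The answer is governed by the rank of the matrix and the size of the neighborhood.

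The model has alphabet $[K]=\{1,\dots,K\}$, $K\ge2$, and sites $\Z_N=\Z/N\Z$. The neighborhood $V_n=\{n-n_v,\dots,n+n_v\}$ has $m=2n_v+1$ sites, where $n_v\ge1$ and $N\ge m$. A row-stochastic \emph{local transition matrix} $\bT\in[0,1]^{K\times K}$ defines a Markov chain on $[K]^N$ with transition matrix
\begin{equation}\label{eq:model}
\bP(\xi,\eta)=\prod_{n\in\Z_N}\frac1m\sum_{i\in V_n}\bT_{\xi_i\eta_n}.
\end{equation}
We call $\bT$ \emph{primitive} if it is irreducible and aperiodic. The chain then has a unique invariant measure $\pi_N$, and each one-site marginal of $\pi_N$ is the invariant distribution $p$ of $\bT$ \cite[Theorems 2.10 and 3.2]{BLMWY}.

We call $\bT$ \emph{regular} if it is primitive and $\rank\bT^2=\rank\bT$. A primitive matrix is regular whenever it is reversible, diagonalizable or nonsingular. The \emph{Kruskal rank} of $\bT$ is the largest $\kappa$ such that any $\kappa$ rows, and any $\kappa$ columns, are linearly independent.

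\subsection{Main results}

All constructions below work for every $N\ge m$. The results in the opposite direction assume that $\bT$ is regular and that $N\ge CK^{2n_v+2}$, where $C$ depends only on $n_v$. The competing matrix $\bT'$ may be any primitive matrix.

\paragraph{Matrices with the same invariant measure.}
Theorem \ref{thm:char} gives an algebraic condition, not involving $N$, that is necessary and sufficient for $\bT$ and $\bT'$ to have the same marginals on $q$ sites. The condition stops changing at $q=2n_v+2$. Thus two such PCA that agree on every set of $2n_v+2$ sites have the same invariant measure. Agreement on $2n_v+1$ sites is not enough (Remark \ref{rem:sites}).

\paragraph{A sharp threshold.}
Theorem \ref{thm:sharp} shows that, among regular matrices of Kruskal rank $\kappa\ge2$,
\[
\begin{cases}
K\le(n_v+1)(\kappa-1)&\Rightarrow\ \pi_N\text{ determines every }\bT\text{ up to an explicit group of row permutations},\\
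K>(n_v+1)(\kappa-1)&\Rightarrow\ \text{this fails for some positive reversible }\bT\text{, for every }N.
\end{cases}
\]
If only marginals on $q\ge2$ sites are observed, the threshold is
\[
\min\{q,\,2n_v+2\}\,(\kappa-1)\ge 2K-1.
\]
The example of \cite{BLMWY} is the case $K=\kappa=q=2$ of our construction. For odd $\kappa$, a continuum of indistinguishable matrices appears as soon as $K>(n_v+1)(\kappa-1)$ (Example \ref{ex:rot}).

\paragraph{Generic matrices of low rank.}
Low rank is a common structural assumption for chains with many states \cite{ZW}. Let $d_\rho=\binom{\rho+2n_v}{2n_v+1}$. Theorem \ref{thm:generic} shows that almost every positive matrix of rank $\rho\ge2$ shares its invariant measure with a continuum of others if $K>\rho(d_\rho-1)/(\rho-1)$, and with only finitely many if $K\le d_\rho-\rho$. For example, take $n_v=1$ and $K=100$. The ambiguity is generically a continuum for $2\le\rho\le7$ and finite for $\rho\ge8$, while the worst-case guarantee requires $\kappa\ge51$.

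\subsection{Related work}

\paragraph{Inference from a steady state.}
The closest results are the two from \cite{BLMWY} quoted above. Dettmer, Nguyen and Berg \cite{DNB} infer asymmetric Ising couplings from stationary two- and three-point correlations; see also \cite{DB}. Burden and Tang \cite{BT} estimate a mutation matrix from a stationary Wright--Fisher population, using a small-mutation approximation. Astoquillca, Gonz\'alez Casanova and dos Santos \cite{AGS} study when two broadcast voter models have distinct stationary measures. We know of no earlier identifiability threshold for singular matrices in the model \eqref{eq:model}.

\paragraph{Voter models.}
The chain \eqref{eq:model} is a synchronous, multi-type version of the noisy voter model \cite{GM}. Its duality with coalescing random walks is classical \cite{Lig,AM}, and Lemma \ref{lem:suff} is an application of it.

\paragraph{Tensor decompositions.}
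Chang \cite{Chang} identifies nonsingular transition matrices on a fixed tree. Allman, Matias and Rhodes \cite{AMR} identify many latent-variable models through Kruskal's theorem \cite{Kr,SB}. Derksen \cite{Der} proved that Kruskal's inequality is sharp, and Vandermeulen and Saitenmacher \cite{VS} obtained the sharp bound $q(\kappa-1)\ge2K-1$ for mixtures observed in groups of $q$ samples. Like these sharpness results, our construction rests on two measures with many common moments.

Two further issues arise here. First, the moment identity has to survive the dynamics, for any number of sites. Second, the tensor to which Kruskal's theorem applies is not observed, since each marginal of $\pi_N$ is a mixture over infinitely many genealogies. We extract the tensor by a unique continuation theorem for several interacting walks (Proposition \ref{prop:uc}). Its proof removes the support of a solution from the extreme points inward, a familiar device for lattice equations; compare \cite{IM}.

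Table \ref{tab} lists our notation. Functions on $[K]$ are column vectors and are multiplied pointwise. A prime marks objects that belong to $\bT'$.

\begin{table}[ht]
\centering
\caption{Notation.}\label{tab}
\begin{tabular}{l|l}
\hline
$r=n_v$, \ $m=2r+1$ & radius and size of a neighborhood\\
$q$, \ $q_*=\min\{q,m+1\}$ & number of jointly observed sites; $q=\infty$ is allowed\\
$\av f=\sum_a p_af(a)$ & mean under $p$; the inner product is $\av{fg}$\\
$W=\bT\R^K$ & range of $\bT$\\
$\mu(x)$ & largest number of equal coordinates of $x\in\Z_N^k$\\
$Q_i$, \ $Q=\prod_iQ_i$ & average over the shifts $-r,\dots,r$ of the $i$-th coordinate; of all coordinates\\
\hline
\end{tabular}
\end{table}

\section{Matrices with the same invariant measure}\label{sec:char}

This section characterizes equality of marginals in terms of the two matrices. We begin with an example, which is a special case of the construction in Section \ref{sec:sharp}.

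\begin{example}[Three states]
Let $p=(\frac15,\frac25,\frac25)$, $z=(1,\cos\frac{2\pi}5,\cos\frac{4\pi}5)$, and
\[
\bT^{\pm}_{ab}=p_b\bigl(1\pm\tfrac12z_az_b\bigr).
\]
Both matrices are positive and reversible, with eigenvalues $1,\pm\frac14,0$. For $n_v=1$ they have the same invariant measure on every cycle. For $n_v=2$ their invariant measures differ on all long cycles. The reason is that $\av z=\av{z^3}=0$ but $\av{z^5}\ne0$, and a site with three neighbors cannot detect the fifth moment.
\end{example}

For $x\in\Z_N^k$ and functions $f=(f_1,\dots,f_k)$, set
\[
F(x;f)=\E_{\pi_N}\prod_{i=1}^kf_i(X_{x_i}).
\]
A matrix applied to a tuple of functions acts on each entry. Suppose that $x$ occupies the distinct sites $z=(z_1,\dots,z_c)$, and let $I_b=\{i:x_i=z_b\}$. Invariance of $\pi_N$ and \eqref{eq:model} give
\begin{equation}\label{eq:dual}
F(x;f)=[QF(\cdot\,;g)](z),\qquad g_b=\bT\Bigl(\prod_{i\in I_b}f_i\Bigr).
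\end{equation}
In particular, $F(x;f)=[QF(\cdot\,;\bT f)](x)$ when $\mu(x)=1$.

\begin{definition}[Matching]
Let $\bT$ be regular and $\bT'$ primitive. A \emph{matching} exists if $p'=p$ and there are linear bijections $U_t:W\to W'$ with $\bT'^{\,t}=U_t\bT^t$ for all $t\ge1$. For a matching we consider two conditions, each required for all $t\ge1$ and $u_1,\dots,u_j\in W$:
\begin{align*}
(\mathrm M_j)&\qquad\Bigl\langle\prod_{i=1}^jU_tu_i\Bigr\rangle=\Bigl\langle\prod_{i=1}^ju_i\Bigr\rangle,\\
(\mathrm P_j)&\qquad\bT'\Bigl(\prod_{i=1}^jU_tu_i\Bigr)=U_{t+1}\bT\Bigl(\prod_{i=1}^ju_i\Bigr).
\end{align*}
\end{definition}

Since $\bT^t$ maps onto $W$, a matching is unique and always satisfies $(\mathrm M_1)$ and $(\mathrm P_1)$. Since $U_t\one=\one$, each condition implies the same condition for smaller $j$. Taking means shows that $(\mathrm P_j)$ implies $(\mathrm M_j)$.

\begin{theorem}[Equality of marginals]\label{thm:char}
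There is a constant $C=C(n_v)$ with the following property. Let $\bT$ be regular, $\bT'$ primitive, and $2\le q\le\infty$. The following are equivalent.
\begin{itemize}
\item[(a)] For some $N\ge CK^{q_*}$, the measures $\pi_N$ and $\pi_N'$ have the same marginals on all sets of at most $q$ sites.
\item[(b)] The same holds for every $N\ge m$.
\item[(c)] There is a matching that satisfies $(\mathrm M_{\min\{q,m\}})$ and $(\mathrm P_{q_*-1})$.
\end{itemize}
In particular, for $N\ge CK^{m+1}$, we have $\pi_N=\pi_N'$ if and only if there is a matching that satisfies $(\mathrm P_m)$.
\end{theorem}

Clearly (b) implies (a). The implication from (a) to (c) is the main technical step, and we postpone it to Appendix \ref{app:nec}. Here we prove that (c) implies (b).

Given a matching and $u\in W^k$, let
\[
\delta_t(x;u)=F'(x;U_tu)-F(x;u).
\]
If $(\mathrm P_{\mu(x)})$ holds, then \eqref{eq:dual} for the two systems gives
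\begin{equation}\label{eq:step}
\delta_t(x;u)=[Q\delta_{t+1}(\cdot\,;w)](z),\qquad w_b=\bT\Bigl(\prod_{i\in I_b}u_i\Bigr).
\end{equation}

\begin{lemma}\label{lem:suff}
Suppose that a matching satisfies $(\mathrm M_{\min\{k,m\}})$ and, if $k\ge2$, $(\mathrm P_{\min\{k-1,m\}})$. Then $\delta_t(x;u)=0$ for all $t\ge1$, $u\in W^k$, and $x\in\Z_N^k$ with $\mu(x)\le m$.
\end{lemma}

\begin{proof}
If $x$ occupies one site, then $k\le m$ and the claim is $(\mathrm M_k)$. Otherwise $\mu(x)\le\min\{k-1,m\}$, so \eqref{eq:step} applies. Each configuration in the resulting average has at most $k$ coordinates. At most $m$ of them are equal, because the $z_b$ are distinct and a site belongs to $m$ neighborhoods.

We can therefore iterate. The successive configurations are the positions of coalescing random walks, and a term vanishes once all walks occupy one site. Stochastic matrices contract the supremum norm, so
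\[
\prod_b\|w_b\|_\infty\le\prod_i\|u_i\|_\infty,\qquad\prod_b\|U_{t+1}w_b\|_\infty\le\prod_i\|U_tu_i\|_\infty,
\]
where the second bound uses $U_{t+1}w_b=\bT'(\prod_{i\in I_b}U_tu_i)$. Hence $|\delta_t(x;u)|$ is at most a constant times the probability that the walks have not all merged after $s$ steps. On a finite cycle this probability tends to zero as $s\to\infty$.
\end{proof}

\begin{proof}[Proof that (c) implies (b)]
Let $k\le q$ and $\mu(x)=1$. By \eqref{eq:dual} and $\bT'=U_1\bT$,
\[
F'(x;f)-F(x;f)=[Q\delta_1(\cdot\,;\bT f)](x).
\]
The right side vanishes by Lemma \ref{lem:suff}.
\end{proof}

\section{A sharp threshold in the Kruskal rank}\label{sec:sharp}

We first describe the ambiguity that no rank condition can remove. Consider groups $G$ of permutation matrices such that $\bT G\subset G\bT$. The group generated by two such groups has the same property, so there is a largest one, which we denote by $G(\bT)$.

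\begin{lemma}\label{lem:perm}
Let $\bT$ be regular and $\sigma\in G(\bT)$. Then $p\sigma=p$, and $\bT'=\sigma\bT$ is primitive and has the same invariant measure as $\bT$ for every $N\ge m$.
\end{lemma}

\begin{proof}
For each $t$ we have $\bT^t\sigma=\tau_t\bT^t$ with $\tau_t\in G(\bT)$. Since $\bT^t\to\one p$, this gives $p\sigma=p$, and so $p\bT'=p$.

Set $\sigma_1=\sigma$, and choose $\sigma_{t+1}\in G(\bT)$ with $\sigma\bT\sigma_t=\sigma_{t+1}\bT$. Then $\bT'^{\,t}=\sigma_t\bT^t$, so $\bT'$ is primitive and $U_t=\sigma_t|_W$ is a matching. Permutations commute with pointwise products, so $\bT'\sigma_t=\sigma_{t+1}\bT$ gives $(\mathrm P_m)$. Now apply Theorem \ref{thm:char}.
\end{proof}

In particular, $G(\bT)$ is trivial when the entries of $p$ are distinct.

\begin{theorem}[Sharp threshold]\label{thm:sharp}
Let $2\le\kappa\le K$ and $2\le q\le\infty$.
\begin{itemize}
\item[(a)] Suppose that $q_*(\kappa-1)\le2K-2$. Then there are positive reversible matrices $\bT,\bT'$, both of rank and Kruskal rank $\kappa$, such that $\bT'$ is not a row permutation of $\bT$, and $\pi_N,\pi'_N$ have the same marginals on at most $q$ sites for every $N\ge m$.
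\item[(b)] Suppose that $q_*(\kappa-1)\ge2K-1$ and $N\ge CK^{q_*}$. Let $\bT$ be regular with Kruskal rank at least $\kappa$. Then a primitive $\bT'$ has the same marginals on at most $q$ sites if and only if $\bT'=\sigma\bT$ for some $\sigma\in G(\bT)$.
\end{itemize}
For $q=\infty$, the inequality in (b) is equivalent to $K\le(n_v+1)(\kappa-1)$.
\end{theorem}

\begin{proof}
\textbf{Part (a).} Label the states $a=0,\dots,K-1$, and put
\[
\theta_a=\frac{2\pi a}{2K-1},\qquad z_a=\cos\theta_a,\qquad p_0=\frac1{2K-1},\qquad p_a=\frac2{2K-1}\quad(a\ge1).
\]
This is the Gauss--Radau rule for the Chebyshev weight. Averaging over $2K-1$ equally spaced angles integrates trigonometric polynomials of degree at most $2K-2$ exactly. Hence every polynomial $g$ of degree at most $2K-2$ satisfies
\begin{equation}\label{eq:quad}
\av{g(z)}=\frac1{2\pi}\int_0^{2\pi}g(\cos\theta)\,d\theta=\av{g(-z)}.
\end{equation}
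The function $\phi_s=\sqrt2\cos(s\theta)$ is a polynomial in $z$ of degree $s$ and parity $(-1)^s$. By \eqref{eq:quad}, the functions $\one,\phi_1,\dots,\phi_{\kappa-1}$ are orthonormal. Fix $0<\lambda<1/(2\kappa-2)$ and define
\[
\bT f=\av f+\lambda\sum_{s=1}^{\kappa-1}\av{\phi_sf}\phi_s,\qquad
\bT'f=\av f+\lambda\sum_{s=1}^{\kappa-1}(-1)^s\av{\phi_sf}\phi_s.
\]
These matrices are stochastic, positive, and reversible with respect to $p$. Their common range $W$ consists of the polynomials in $z$ of degree less than $\kappa$. The $z_a$ are distinct, so by the Vandermonde determinant any $\kappa$ rows are independent. By reversibility, so are any $\kappa$ columns.

Let $J:W\to W$ send $g(z)$ to $g(-z)$. Then $\bT'=J\bT$, and $J$ commutes with $\bT$ on $W$. So $U_t=J^t$ is a matching. A product of at most $q_*$ elements of $W$ has degree at most $2K-2$, so \eqref{eq:quad} gives $(\mathrm M_{q_*})$. For $j=q_*-1$ it also gives
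\[
\Bigl\langle\phi_s\prod_{i=1}^jJu_i\Bigr\rangle=(-1)^s\Bigl\langle\phi_s\prod_{i=1}^ju_i\Bigr\rangle,
\qquad\text{and hence}\qquad
\bT\Bigl(\prod_{i=1}^jJu_i\Bigr)=J\bT\Bigl(\prod_{i=1}^ju_i\Bigr).
\]
Therefore $\bT'(\prod_iJ^tu_i)=J^{t+1}\bT(\prod_iu_i)$, which is $(\mathrm P_{q_*-1})$. By Theorem \ref{thm:char}, the marginals agree for every $N\ge m$.

Finally, $z_a>-1$ for every $a$, so
\[
\bT'_{a0}=p_0\Bigl(1+2\lambda\sum_{s=1}^{\kappa-1}(-1)^s\cos s\theta_a\Bigr)<p_0\bigl(1+2\lambda(\kappa-1)\bigr)=\bT_{00}.
\]
Thus row $0$ of $\bT$ is not a row of $\bT'$.

\textbf{Part (b).} The ``if'' direction is Lemma \ref{lem:perm}. For the converse, note that the hypothesis forces $q_*\ge3$, and put $j=q_*-1$. Theorem \ref{thm:char} gives a matching with $(\mathrm P_j)$ and $(\mathrm M_2)$. For $t\ge1$ these imply
\[
\Bigl\langle\bT'\Bigl(\prod_{i=1}^j\bT'^{\,t}f_i\Bigr)\cdot\bT'^{\,t+1}g\Bigr\rangle
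=\Bigl\langle\bT\Bigl(\prod_{i=1}^j\bT^tf_i\Bigr)\cdot\bT^{t+1}g\Bigr\rangle
\]
for all $f_1,\dots,f_j,g$. In tensor form,
\begin{equation}\label{eq:tensor}
\sum_{a=1}^K\bT^t(a,\cdot)^{\otimes j}\otimes w_a=\sum_{a=1}^K\bT'^{\,t}(a,\cdot)^{\otimes j}\otimes w'_a,
\end{equation}
where $w_a$ is row $a$ of $\bT^\top\diag(p)\bT^{t+1}$.

The matrices $\bT^t$ and $\bT$ have the same range, so their rows satisfy the same linear relations. Also, $\sum_ac_aw_a=0$ says that $\bT c$ is orthogonal to $W$, which means $\bT c=0$. So the $w_a$ satisfy the same linear relations as the columns of $\bT$. Thus, in each of the $q_*$ factors on the left of \eqref{eq:tensor}, any $\kappa$ vectors are independent. Since $q_*\kappa\ge2K+q_*-1$, Theorem \ref{thm:kruskal} shows that the two sums have the same terms. The rows of a stochastic matrix sum to one, which fixes their scaling. Hence $\bT'^{\,t}=\sigma_t\bT^t$ for a permutation matrix $\sigma_t$, and $U_t=\sigma_t|_W$.

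Now $(\mathrm P_j)$ says that $\bT'\sigma_t=\sigma_{t+1}\bT$ on products of $j$ elements of $W$. These products span $\R^K$. Indeed, $j(\kappa-1)\ge2K-\kappa\ge K$. Given a state $a$, we can therefore split the other states into $j$ groups of size at most $\kappa-1$. Since any $\kappa$ rows of $\bT$ are independent, some $u_i\in W$ equals $1$ at $a$ and vanishes on the $i$-th group. The product of the $u_i$ is the indicator of $a$.

It follows that $\bT'\sigma_t=\sigma_{t+1}\bT$ as matrices. Since $\bT'=\sigma_1\bT$, we get $\bT\sigma_t=\sigma_1^{-1}\sigma_{t+1}\bT$ for all $t$. The finite group $G$ generated by the $\sigma_t$ thus satisfies $\bT G\subset G\bT$, and $\sigma_1\in G(\bT)$.
\end{proof}

\begin{remark}[Number of sites]\label{rem:sites}
Take $\kappa=3$ and $K=m+1$. The pair in part (a) agrees on all sets of $m$ sites. By part (b), it differs on some set of $m+1$ sites when $N$ is large. So the number $2n_v+2$ in Theorem \ref{thm:char} cannot be lowered.

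For $K=\kappa=q=2$ and $\lambda=\frac14$, the construction gives, after exchanging the two labels, the matrices $\left[\begin{smallmatrix}3/4&1/4\\1/2&1/2\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}7/12&5/12\\5/6&1/6\end{smallmatrix}\right]$ of \cite[Example 3.4]{BLMWY}.
\end{remark}

\begin{example}[An invisible rotation]\label{ex:rot}
Let $\kappa=2d+1\ge3$ and $K>(n_v+1)(\kappa-1)=(m+1)d$. With $\theta_a=2\pi a/K$ and $0<\lambda<1/(2d)$, set
\[
\bT^{(\omega)}_{ab}=\frac1K\Bigl(1+2\lambda\sum_{s=1}^d\cos s(\theta_a-\theta_b+\omega)\Bigr),\qquad\omega\in[0,2\pi).
\]
The range $W$ is the space of trigonometric polynomials of degree at most $d$, and the Kruskal rank is $\kappa$. We have $\bT^{(\omega)}=J_\omega\bT^{(0)}$, where $J_\omega$ translates the angle by $\omega$.

The uniform average over the $\theta_a$ is exact up to degree $(m+1)d$. So the argument for part (a), with $J_\omega$ in place of $J$, shows that $\pi_N$ does not depend on $\omega$, for any $N\ge m$. The eigenvalues $\lambda e^{\pm is\omega}$ do depend on $\omega$. In particular, equilibrium data cannot decide whether the local transition matrix is reversible.
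\end{example}

\begin{remark}[Lower bound for estimation]
Suppose that $\pi_N=\pi'_N$ and $\bT\ne\bT'$. Under one of the two matrices, any estimator based on independent samples from the invariant measure has error at least $\frac12\|\bT-\bT'\|$ with probability at least $\frac12$. For the examples above with $q=\infty$, this holds for every sample size and every $N\ge m$.
\end{remark}

\section{Generic matrices of low rank}\label{sec:generic}

The examples of Section \ref{sec:sharp} are special. We now show that at much lower rank, non-identifiability is typical.

Fix $2\le\rho\le K$. Every stochastic matrix of rank $\rho$ can be written as
\[
\bT=\bA\bB,\qquad\bA=[\one,\alpha],\qquad\alpha\in\R^{K\times(\rho-1)},\qquad\bB\in\R^{\rho\times K},\qquad\bB\one=e_1.
\]
The pairs $(\alpha,\bB)$ form an affine space. Let $\Theta_\rho$ be the open subset on which $\bT$ has positive entries. ``Almost every'' refers to Lebesgue measure on $\Theta_\rho$. Recall that $d_\rho=\binom{\rho-1+m}{m}$.

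\begin{theorem}[Generic threshold]\label{thm:generic}
For almost every $(\alpha,\bB)\in\Theta_\rho$, the following hold.
\begin{itemize}
\item[(a)] If $K(\rho-1)>\rho(d_\rho-1)$, then $\bT$ lies in a smooth family of positive stochastic matrices of rank $\rho$ that all have the same $\pi_N$ for every $N\ge m$. The family has dimension at least $K(\rho-1)-\rho(d_\rho-1)$.
\item[(b)] If $K\le d_\rho-\rho$ and $N\ge CK^{m+1}$, then only finitely many primitive matrices have the same $\pi_N$ as $\bT$.
\end{itemize}
For given $K$ and $n_v$, at most one rank $\rho$ satisfies neither inequality.
\end{theorem}

For fixed $n_v$ and $K\to\infty$, the transition therefore occurs at $\rho\sim(m!\,K)^{1/m}$. The proof reduces the problem to the fibers of a polynomial map. Write $\alpha_a$ for row $a$ of $\alpha$, and define, with $\gamma$ a multi-index,
\[
\Lambda_\bB(\alpha)=\Bigl(\sum_{a=1}^K\bB_{ca}\,\alpha_a^\gamma\Bigr)_{c\in[\rho],\ 1\le|\gamma|\le m}\in\R^{\rho(d_\rho-1)}.
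\]
With $\bA'=[\one,\alpha']$, the equation $\Lambda_\bB(\alpha')=\Lambda_\bB(\alpha)$ is equivalent to
\begin{equation}\label{eq:fiber}
\bB\Bigl(\prod_{i=1}^m\bA'c_i\Bigr)=\bB\Bigl(\prod_{i=1}^m\bA c_i\Bigr)\qquad\text{for all }c_1,\dots,c_m\in\R^\rho.
\end{equation}

\begin{lemma}\label{lem:fiber}
For almost every $(\alpha,\bB)\in\Theta_\rho$, the matrix $\bT$ is regular of rank $\rho$, and the following holds. A primitive $\bT'$ has a matching with $(\mathrm P_m)$ if and only if $\bT'=[\one,\alpha']\bB$ with $\Lambda_\bB(\alpha')=\Lambda_\bB(\alpha)$.
\end{lemma}

\begin{proof}
We impose two conditions. The first is $\det(\bB\bA)\ne0$, which makes $\bT$ regular of rank $\rho$. For the second, let $H=\bT_W^*\bT_W$, where $\bT_W$ is the restriction of $\bT$ to $W$ and the adjoint is taken for $\av{uv}$. Define $w\in W$ by
\[
\av{wu}=\sum_i\av{v_i^2u}\qquad(u\in W),
\]
where $(v_i)$ is any orthonormal basis of $W$. We require that $w,Hw,\dots,H^{\rho-1}w$ span $W$.

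In the basis formed by the columns of $\bA$, both conditions say that a rational function of $(\alpha,\bB)$ is nonzero. So it suffices to satisfy them at one point of $\Theta_\rho$. Choose a positive $p$ and a partition of $[K]$ into $\rho$ cells whose masses are not all equal. Let $W$ be the space of functions constant on cells. On each cell, $w$ is the reciprocal of its mass, so $w$ is not constant. Choose an orthonormal basis $\one,v_1,\dots,v_{\rho-1}$ of $W$ with all $\av{wv_i}\neq0$, and put
\[
\bT f=\av f+\sum_i\lambda_i\av{v_if}v_i
\]
with small distinct $\lambda_i>0$. Then $H$ has simple nonzero eigenvalues, and $w$ has a nonzero component in each eigenspace. Both conditions hold.

Suppose that $\bT'=\bA'\bB$ satisfies \eqref{eq:fiber}. Then $\bB\bA'=\bB\bA$, so $\bA'$ has rank $\rho$, and $p\bT'=p\bA\bB\bA'\bB=p\bT^2=p$. Define $U(\bA c)=\bA'c$. Then $\bT'^{\,t}=\bA'(\bB\bA)^{t-1}\bB=U\bT^t$, so $U_t=U$ is a matching. Multiplying \eqref{eq:fiber} by $\bA'$ gives $(\mathrm P_m)$.

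Conversely, suppose that a matching satisfies $(\mathrm P_m)$, and let $O_t=U_1^{-1}U_t$. Since $m\ge3$, conditions $(\mathrm M_2)$ and $(\mathrm M_3)$ hold. Thus $O_t$ is orthogonal and preserves the cubic form $\av{u_1u_2u_3}$, so $O_tw=w$. By $(\mathrm P_1)$,
\[
U_2\bT_WO_t=\bT'U_1O_t=\bT'U_t=U_{t+1}\bT_W.
\]
The $U_s$ are isometries, so $O_t^*HO_t=H$, and $O_t$ commutes with $H$. It therefore fixes every $H^iw$, and hence $U_t=U_1$ for all $t$. Put $\bA'=U_1\bA$. This matrix has rank $\rho$ and first column $\one$, and $\bT'=\bA'\bB$. Cancelling $\bA'$ in $(\mathrm P_m)$ gives \eqref{eq:fiber}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
\textbf{Part (a).} For almost every $(\alpha,\bB)$, the Jacobian of $\Lambda_\bB$ at $\alpha$ has the largest rank attained on the parameter space. Its rank is then constant near $\alpha$. By the constant rank theorem, the fiber through $\alpha$ is locally a manifold of dimension at least $K(\rho-1)-\rho(d_\rho-1)$. For $\alpha'$ near $\alpha$, the matrix $[\one,\alpha']\bB$ is positive and stochastic. The map $\alpha'\mapsto[\one,\alpha']\bB$ is affine and injective, since $\bB$ has rank $\rho$. Lemma \ref{lem:fiber} and Theorem \ref{thm:char} finish the proof.

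\textbf{Part (b).} We first find one point where the Jacobian is injective. Let $s=\lfloor(d_\rho-1)/\rho\rfloor$, so that $K\le d_\rho-\rho\le\rho s<d_\rho$. Split $[K]$ into $\rho$ groups of size at most $s$, and let the rows of $\bB$ be their indicators. The Jacobian is then block diagonal. The transpose of a block sends a polynomial of degree at most $m$ to its gradients at the points $\alpha_a$ of that group. By Theorem \ref{thm:AH}, this map is onto for general $\alpha$, so the Jacobian is injective. Multiplying $\bB$ on the left by an invertible matrix preserves this property and arranges $\bB\one=e_1$.

Some maximal minor of the Jacobian is thus a nonzero polynomial in $(\alpha,\bB)$. So for almost every $\bB$, the set $Z$ of $\alpha$ where the Jacobian is not injective is a proper algebraic subset of $\R^{K(\rho-1)}$. Its image $\Lambda_\bB(Z)$ is semialgebraic of dimension less than $K(\rho-1)$; see \cite[Section 2.8]{BCR}. Since $\Lambda_\bB$ is an immersion off $Z$, the set $\Lambda_\bB^{-1}(\Lambda_\bB(Z))$ also has dimension less than $K(\rho-1)$.

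For $\alpha$ outside this null set, the fiber avoids $Z$. It is then discrete and algebraic, hence finite. Fubini's theorem, Lemma \ref{lem:fiber} and Theorem \ref{thm:char} give the claim.

\textbf{The undecided rank.} We have $d_{\rho+1}=d_\rho(1+m/\rho)$, $m\ge3$, and $d_\rho\ge\binom{\rho+2}3\ge\rho^2$. Therefore
\[
d_{\rho+1}-(\rho+1)-\frac{\rho(d_\rho-1)}{\rho-1}\ \ge\ d_\rho\Bigl(\frac m\rho-\frac1{\rho-1}\Bigr)-\rho\ \ge\ \frac{d_\rho}\rho-\rho\ \ge\ 0.
\]
So if the inequality in (a) fails at $\rho$, the one in (b) holds at $\rho+1$. The two inequalities exclude each other, so by induction (b) holds at all larger ranks.
\end{proof}

\section{Future work}

Our identifiability results leave three questions open. First, they do not cover matrices with $\rank\bT^2<\rank\bT$. For these, part of the dynamics dies out after finitely many steps and is invisible to distant sites, on which our argument relies. Second, we do not know the shortest cycle on which Theorem \ref{thm:char} holds; the bound $CK^{2n_v+2}$ has not been optimized. Third, the results are qualitative. It would be useful to know the sample complexity near the threshold, and whether the finite set in Theorem \ref{thm:generic}(b) is usually a single point.

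\appendix
\section{Preliminaries and proofs}

\subsection{Two algebraic theorems}

\begin{theorem}[Kruskal \cite{Kr}; Sidiropoulos and Bro \cite{SB}]\label{thm:kruskal}
Let $\ell\ge3$ and $\mathcal T=\sum_{a=1}^Kv_a^{(1)}\otimes\dots\otimes v_a^{(\ell)}$. Suppose that, for each $i$, any $\kappa_i\ge1$ of the vectors $v_1^{(i)},\dots,v_K^{(i)}$ are linearly independent, and that $\sum_i\kappa_i\ge2K+\ell-1$. Then every expression of $\mathcal T$ as a sum of $K$ product tensors has the same terms, up to order.
\end{theorem}

\begin{theorem}[Alexander and Hirschowitz \cite{AH}; see {\cite[Theorem 1.1]{BO}}]\label{thm:AH}
Let $m\ge3$ be odd, $d\ge1$, and $s(d+1)<\binom{d+m}m$. At $s$ general points of $\R^d$, the values and gradients of a polynomial of degree at most $m$ can be prescribed arbitrarily.
\end{theorem}

The only exceptional case of the Alexander--Hirschowitz theorem in odd degree $m\geq 3$ is $(d,m,s)=(4,3,7)$, which the strict inequality excludes. The conclusion is the nonvanishing of a polynomial with real coefficients, so it passes from complex to real points.

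\subsection{Unique continuation}

The next proposition says that a solution of the stationarity equation that vanishes for well-separated sites also vanishes where the sites meet.

\begin{proposition}\label{prop:uc}
Let $2\le j\le m$ and $k\in\{j,j+1\}$. Let $n,L\ge1$ be integers, put $L_*=(8rk^2)^k(L+2rn)$, and let $N\ge4L_*$. Suppose that real numbers $\Delta_t(x)$, for $t\in\Z$ and $x\in\Z_N^k$, satisfy a recurrence $\Delta_{t+n}=\sum_{i=0}^{n-1}c_i\Delta_{t+i}$ with $c_0\ne0$ and coefficients independent of $x$. Suppose also that
\begin{itemize}
\item[(i)] $\Delta_t(x)=Q\Delta_{t+1}(x)$ for all $t$, if $\mu(x)=1$;
\item[(ii)] $\Delta_t(x)=0$ for all $t$, if $2\le\mu(x)<j$;
\item[(iii)] $\Delta_0(x)=0$ if all pairwise distances in $x$ exceed $L$.
\end{itemize}
If $k=j$, then $\Delta\equiv0$. If $k=j+1$, then there is an integer $0\le a\le L_*$ such that $Q_k^a\Delta_t(y,\dots,y,z)=0$ for all $t$ whenever $\dist(y,z)>L_*$.
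\end{proposition}

\begin{proof}
Write $\Phi(x)$ for the sequence $(\Delta_t(x))_{t\in\Z}$, and $S$ for the shift of sequences, which is injective. Then (i) reads $\Phi(x)=SQ\Phi(x)$.

Let $\calP$ be a partition of $[k]$. We call $x$ \emph{$(\calP,D)$-separated} if coordinates in different blocks are at distance greater than $D$. We say that $\calP$ is \emph{cleared at distance $D$} if $\Phi$ vanishes at every such $x$. We will clear partitions in decreasing order of their number of blocks.

\textbf{Step 1: the finest partition.} By (i), (iii) and induction on $s\ge0$, we have $\Delta_{-s}(x)=0$ when all pairwise distances exceed $L+2rs$. If they exceed $D_0=L+2rn$, then $n$ consecutive terms vanish, and the recurrence gives $\Phi(x)=0$. So the partition into singletons is cleared at distance $D_0$.

\textbf{Step 2: setting up the induction.} Let $\calP$ have $c<k$ blocks, each of size at most $j$. Assume that all partitions with more than $c$ blocks are cleared at distance $D=(8rk^2)^{k-1-c}D_0$.

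Call $x$ \emph{tight} if each block of $\calP$ lies in an arc of length at most $kD$. If $x$ is $(\calP,D)$-separated but not tight, then some block splits into two parts at distance greater than $D$. So $x$ is separated for a finer partition, and $\Phi(x)=0$.

When each block lies in an arc of length less than $N/2$, we order its coordinates along that arc and define
\[
\Psi(x)=\sum_{I\in\calP}\sum_{i\in I}\Bigl(x_i-\min_{i'\in I}x_{i'}\Bigr).
\]
Since $kD+4r<N/2$, this covers every configuration whose coordinates are within $2r$ of those of a tight one. On tight configurations, $0\le\Psi\le h:=k^2D$.

Factor $Q=Q^\circ R$, where $R$ averages the coordinates that form singleton blocks and $Q^\circ$ averages the others. Put $\Phi_a=R^a\Phi$. Suppose that $x$ is $(\calP,D+2ra)$-separated. The operator $R^a$ moves only singletons, each by at most $ra$. So every configuration it averages is $(\calP,D)$-separated and has the same non-singleton blocks and the same value of $\mu$ as $x$. For such $x$ we obtain
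\begin{align}
\Phi_a(x)&=0&&\text{if $x$ is not tight, or if }2\le\mu(x)<j,\label{eq:zero}\\
\Phi_a(x)&=SQ^\circ\Phi_{a+1}(x)&&\text{if }\mu(x)=1.\label{eq:eqn}
\end{align}

\textbf{Step 3: removing the support from the outside.} We claim that, for $0\le a\le h+1$,
\begin{equation}\label{eq:claim}
\Phi_a(x)=0\quad\text{if $x$ is tight and $(\calP,D+4ra)$-separated, and }\Psi(x)>h-a.
\end{equation}
This is vacuous for $a=0$. Assume it for $a$, and let $x$ be tight and $(\calP,D+4r(a+1))$-separated, with $\Psi(x)\ge h-a$. By \eqref{eq:zero}, we may assume that $\mu(x)=1$ or $\mu(x)\ge j$. We construct a configuration $y$ from $x$, leaving the singletons fixed.
\begin{itemize}
\item If $\mu(x)=1$, then in each non-singleton block we move the leftmost coordinate by $-r$ and all other coordinates by $+r$.
\item If $\mu(x)\ge j$, then one block consists of $j$ equal coordinates. It is the only non-singleton block, because $k\le j+1$, and so $\Psi(x)=0$. We move its coordinates by distinct amounts in $\{-r,\dots,r\}$, including both $-r$ and $r$. This is possible because $2\le j\le m$.
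\end{itemize}
In both cases $\mu(y)=1$ and $\Psi(y)>\Psi(x)$, and $x$ is one of the configurations averaged by $Q^\circ$ at $y$.

Every other configuration $x'$ in that average has $\Psi(x')>\Psi(x)$. In the first case, this is because the leftmost coordinate of each block lies weakly to the left of its position in $x$, and the others lie weakly to the right of theirs. In the second case, the two coordinates moved by $-r$ and $r$ can meet only at their original site. So the block is at a single site only if $x'=x$.

The configuration $y$, and all those averaged by $R$ at such an $x'$, differ from $x$ by at most $2r$ in each coordinate. They are therefore $(\calP,D+4ra)$-separated, and they have $\Psi>h-a$. By \eqref{eq:claim} and \eqref{eq:zero},
\[
\Phi_a(y)=0,\qquad\Phi_{a+1}(x')=R\Phi_a(x')=0\quad(x'\ne x).
\]
Equation \eqref{eq:eqn} at $y$ now says that a positive multiple of $S\Phi_{a+1}(x)$ is zero. This proves \eqref{eq:claim} for $a+1$.

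From now on let $a=h+1$. By \eqref{eq:claim} and \eqref{eq:zero},
\begin{equation}\label{eq:smooth}
R^a\Phi(x)=0\quad\text{for every $(\calP,D+4ra)$-separated }x.
\end{equation}

\textbf{Step 4: removing the averaging.} Suppose that every block of $\calP$ has size less than $j$. Let $\chi(x)$ be the indicator that the coordinates within each block are distinct. On $(\calP,0)$-separated configurations we have $\mu<j$, so (i) and (ii) combine into $\Phi=\chi SQ^\circ R\Phi$. The function $\chi$ does not depend on the singletons, so it commutes with $R$. If $x$ is $(\calP,D+6ra)$-separated, we can iterate $a$ times and use \eqref{eq:smooth}:
\[
\Phi(x)=(\chi SQ^\circ)^aR^a\Phi(x)=0.
\]
Since $D+6r(k^2D+1)\le8rk^2D$, the partition $\calP$ is cleared at distance $8rk^2D$.

\textbf{Step 5: conclusion.} If $k=j$, Steps 1--4 clear every partition with at least two blocks. For the one-block partition, $R$ is the identity and separation is vacuous, so \eqref{eq:smooth} gives $\Phi\equiv0$.

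If $k=j+1$, they clear every partition with at least three blocks. We then apply \eqref{eq:smooth} to $\calP=\{\{1,\dots,j\},\{k\}\}$, for which $R=Q_k$. Here $a\le L_*$ and $D+4ra\le L_*$, which gives the assertion.
\end{proof}

\subsection{Proof that (a) implies (c) in Theorem \ref{thm:char}}\label{app:nec}

The one-site marginals give $p'=p$, and all entries of $p$ are positive.

We need powers with negative exponents. For $t\in\Z$, let $\bT^{[t]}$ be the $t$-th power of $\bT$ on the range of $\bT^K$, where $\bT$ is invertible, and zero on $\ker\bT^K$. Define $\bT'^{[t]}$ in the same way. Then $\bT\bT^{[t]}=\bT^{[t+1]}$, and $\bT^{[t]}=\bT^t$ for $t\ge K$. For a regular matrix the last identity holds for all $t\ge1$.

For $k$-tuples of functions $f$ and $f'$, consider the array
\begin{equation}\label{eq:array}
\Delta_t(x)=F'(x;\bT'^{[t]}f')-F(x;\bT^{[t]}f),\qquad t\in\Z.
\end{equation}
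By \eqref{eq:dual}, it satisfies hypothesis (i) of Proposition \ref{prop:uc}. Apply the Cayley--Hamilton theorem to the $k$-th tensor powers of the invertible parts of $\bT$ and $\bT'$. The product of the two characteristic polynomials gives the required recurrence, of order $n\le2K^k$.

In every application below, $k\le q_*\le m+1$, and $L$ and $n$ are at most $K^{q_*}$ times a constant depending only on $n_v$. So $N\ge4L_*$ holds once $C(n_v)$ is large enough.

\textbf{Step 1: there is a matching with $(\mathrm M_2)$.} Take $j=k=2$ and $f'=f$ in \eqref{eq:array}. If the two sites are at distance greater than $2rK$, then $K$ applications of \eqref{eq:dual} give
\[
F(x;f)=[Q^KF(\cdot\,;\bT^Kf)](x)=F(x;\bT^{[0]}f),
\]
and likewise for $\bT'$. The two-site marginals agree, so (iii) holds with $L=2rK$. Hypothesis (ii) is vacuous. Proposition \ref{prop:uc} gives $\Delta\equiv0$.

Now use ordinary powers, and put $\Gamma_t(x)=F'(x;\bT'^{\,t}f)-F(x;\bT^tf)$ for $t\ge0$. We know that $\Gamma_0\equiv0$, that $\Gamma_t\equiv0$ for $t\ge K$, and that $\Gamma_t=Q\Gamma_{t+1}$ off the diagonal. Suppose that some $\Gamma_t$ is not identically zero, and take the largest such $t$. Then $\Gamma_t$ vanishes off the diagonal and equals a nonzero constant on it. Two walks started at $x=(0,2rt)$ cannot meet before step $t$, and they meet at step $t$ with positive probability. So $\Gamma_0(x)=Q^t\Gamma_t(x)\ne0$, a contradiction.

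Evaluating $\Gamma_t\equiv0$ on the diagonal gives
\[
\av{\bT'^{\,t}f_1\cdot\bT'^{\,t}f_2}=\av{\bT^tf_1\cdot\bT^tf_2}\qquad(t\ge1).
\]
Hence $\ker\bT'^{\,t}=\ker\bT^t=\ker\bT$, and $\bT'$ is regular too. The maps $U_t:\bT^tf\mapsto\bT'^{\,t}f$ are well defined and form a matching with $(\mathrm M_2)$.

\textbf{Step 2: the hypotheses at higher order.} Let $2\le j\le m$ and $k\in\{j,j+1\}$, with $k\le q$. Assume $(\mathrm P_{j-1})$ and $(\mathrm M_{k-1})$. Take $f'=f$ in \eqref{eq:array}, so that $\Delta_t(x)=\delta_t(x;\bT^tf)$ for $t\ge1$.

If $2\le\mu(x)<j$, then \eqref{eq:step} writes $\Delta_t(x)$ as an average of values of $\delta_{t+1}$ with at most $k-1\le m$ coordinates. These vanish by Lemma \ref{lem:suff}. So $\Delta_t(x)=0$ for $t\ge1$, and the recurrence extends this to all $t\in\Z$. This is (ii).

If $\mu(x)=1$, then
\[
\Delta_0(x)=Q\Delta_1(x)=F'(x;f)-F(x;f)=0,
\]
because the marginals on $k\le q$ sites agree. This is (iii), with $L=1$. So Proposition \ref{prop:uc} applies.

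\textbf{Step 3: $(\mathrm P_{j-1})$ implies $(\mathrm M_j)$, for $2\le j\le\min\{q,m\}$.} Condition $(\mathrm P_{j-1})$ includes $(\mathrm M_{j-1})$, so we may use Step 2 with $k=j$. It gives $\Delta\equiv0$. At $x=(0,\dots,0)$ and $t\ge1$, this is $(\mathrm M_j)$.

\textbf{Step 4: $(\mathrm P_{j-1})$ and $(\mathrm M_j)$ imply $(\mathrm P_j)$, for $2\le j\le q_*-1$.} Use Step 2 with $k=j+1$. It gives $a\le L_*$ such that
\begin{equation}\label{eq:far}
Q_k^a\Delta_t(y,\dots,y,z)=0\qquad\text{whenever }\dist(y,z)>L_*.
\end{equation}
Fix $t\ge1$, and put $v=\prod_{i\le j}\bT^tf_i$ and $v'=\prod_{i\le j}\bT'^{\,t}f_i$. Let $(\Xi_s)_{s\in\Z}$ be the two-site array \eqref{eq:array} formed from the pairs $(v,\bT^tf_k)$ and $(v',\bT'^{\,t}f_k)$. For $y\ne z$, equation \eqref{eq:dual} gives
\[
\Xi_0(y,z)=Q\Xi_1(y,z)=\Delta_t(y,\dots,y,z).
\]
If $\dist(y,z)>L_*+2ra$, then $a$ applications of (i), followed by \eqref{eq:far}, give
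\[
\Xi_{-a}(y,z)=Q_1^aQ_2^a\,\Xi_0(y,z)=0.
\]
So the shifted array $s\mapsto\Xi_{s-a}$ satisfies the hypotheses of Proposition \ref{prop:uc} for two sites, with $L=mL_*$. Hence $\Xi\equiv0$.

The identity $\Xi_1(0,0)=0$, together with $(\mathrm M_2)$, gives
\[
\av{\bT'v'\cdot\bT'^{\,t+1}f_k}=\av{\bT v\cdot\bT^{t+1}f_k}=\av{U_{t+1}\bT v\cdot\bT'^{\,t+1}f_k}.
\]
As $f_k$ varies, $\bT'^{\,t+1}f_k$ ranges over $W'$, which contains both $\bT'v'$ and $U_{t+1}\bT v$. These two vectors are therefore equal. This is $(\mathrm P_j)$.

Starting from $(\mathrm P_1)$ and $(\mathrm M_2)$, we alternate Steps 4 and 3 to obtain $(\mathrm P_2),(\mathrm M_3),(\mathrm P_3),\dots$, until we have both $(\mathrm M_{\min\{q,m\}})$ and $(\mathrm P_{q_*-1})$. This proves (c). \qed

\end{document}
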